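\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,esint}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Assumption}{Assumption}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator*{\argmax}{arg\,max}
\def\E{\mathbb{E}}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\Ec{\mathcal{E}}
\def\Fc{\mathcal{F}}
\def\Lc{\mathcal{L}}
\def\Pc{\mathcal{P}}
\def\Sc{\mathcal{S}}
\def\eps{\varepsilon}

\title{How Much Do Time-Inconsistent Equilibria Randomize?\\ Generic Purity and Its Smoothness Threshold in Drift Control}
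\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-inconsistent drift control problems are known to have relaxed equilibria, but the existence proofs do not tell whether these equilibria randomize, or among how many actions. We study this question for stationary feedback equilibria of a uniformly elliptic diffusion in $\R^d$ with smooth coefficients. A property is called generic if it holds for a residual set of exponentially decaying $C^s$ perturbations of a smooth reward. If $s<3$, then generically all equilibria are pure, for any compact action set. If the action set is finite and $d\ge2$, the same is true for every $s<4$. The bound $3$ is optimal in dimension one, and the bound $4$ is optimal in every higher dimension: at these exponents we give a model with pseudo-exponential discounting in which all equilibria of all nearby problems randomize on a half-space. Randomization nevertheless stays limited. For every $s\le\infty$, every $d$, and every compact action set that is a countable union of smooth manifolds, all equilibria of a generic problem mix at most two actions at almost every state.
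\end{abstract}

\section{Introduction}
An agent who discounts the future non-exponentially will in general wish to revise tomorrow the plan that she prefers today. Since \cite{Strotz}, such an agent has been modeled as a succession of selves, and a solution is a policy from which no self wants to depart. For controlled diffusions this leads to the extended HJB system of \cite{BKM} and the equilibrium HJB equation (EHJB) of \cite{Yong}. Classical solutions of these equations are usually sought under hypotheses that make the maximizer of the Hamiltonian a regular function of its arguments, and they produce pure feedback policies.

Wang, Yu, Zhang and Zhou \cite{WYZZ} dispensed with such hypotheses for drift control on an infinite horizon. They add an entropy term to the reward, let its weight tend to zero, and show that the Gibbs policies converge along a subsequence, as Young measures, to an equilibrium. The method originates in \cite{BHWZ} and was carried over to mean field games in \cite{BWYZ}. A direct set-valued fixed point argument was given in \cite{WZ}, and degenerate and controlled diffusions are treated in \cite{LMW}. These general existence theorems yield \emph{relaxed} equilibria, which assign to each state a probability measure on the actions. For Markov decision processes, \cite{BHWZ} shows that relaxation can be unavoidable.

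For diffusions, a weak limit of Gibbs densities could a priori be any measure on the set of maximizers. This paper asks how much randomization is left once the entropy is gone. For special data there is nothing to say: if the reward is zero, every policy is an equilibrium. We therefore ask about typical rewards. The answer turns out to depend on the smoothness class $C^s$ in which ``typical'' is understood, and the critical exponent depends on the dimension. Set
\begin{equation}\label{eq:sd}
s_1:=3,\qquad s_d:=4\quad\text{for }d\ge2 .
\end{equation}
For finite action sets, smooth uniformly elliptic dynamics and exponentially decaying perturbations of the reward, we obtain the following picture. \emph{If $s<s_d$, all equilibria of a generic problem use one action at almost every state. If $s\ge s_d$, they use at most two, and there are open sets of problems in which two are needed.} We know of no earlier result of this kind. It differs from Harsanyi's purification \cite{Harsanyi} in that no private shocks are added: the reward is changed by a small deterministic function of state and action.

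Our results and methods are as follows.

First, Theorem \ref{thm:two} gives the bound of two actions for every $s\le\infty$, whenever the compact action set is a countable union of smooth manifolds. Counting equations suggests that $d+1$ actions can be tied, since the gradient of the value function has $d$ components. The symmetry of the Hessian rules this out. If three actions are tied on a set of positive measure, then the iterated brackets of the two tie conditions give further conditions, and a generic reward violates one of them. Bracket obstructions are familiar from tangencies to non-involutive distributions \cite{BPR} and from generic singular trajectories in deterministic control \cite{CJT}. Here the maximizers may be degenerate and only measurable in the state, so we compute the brackets on a manifold of least dimension that carries part of the tie set.

Second, Theorem \ref{thm:pure} proves generic purity for $s<3$ and any compact action set, and for $s<4$ if $d\ge2$ and the action set is finite. No convexity is assumed. The equilibrium value $J$ has a Taylor expansion of order four at almost every point. A tie between two actions reads $\xi\cdot DJ+g=0$, where $\xi$ and $g$ are the differences of their drifts and rewards, so a tie asks for three derivatives of $g$. We turn this into a proof by perturbing with lacunary series, a device used for prevalence in \cite{Hunt}. When $d\ge2$, integration along $\xi$ does not smooth $g$ in the transversal directions, which suggests that a fourth derivative is needed. However, the set where the agent randomizes is merely measurable and need not contain any arc of $\xi$. The main analytic step, Proposition \ref{prop:rigid}, overcomes this by a multiscale energy estimate which propagates an approximate tie along thin tubes.

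Third, Theorem \ref{thm:sharp} shows that $s_d$ cannot be increased. For the discount function $(e^{-t}+e^{-3t})/2$ and the action set $\{-1,1\}$ or $[-1,1]$, we construct a reward such that every equilibrium of every $C^{s_d}$-close problem randomizes on a half-space. The proof adapts the energy method for dead cores \cite{ADS} to a fourth-order equation with a discontinuous nonlinearity.

Section \ref{sec:model} describes the model and the meaning of genericity. Sections \ref{sec:two}, \ref{sec:pure} and \ref{sec:sharp} contain the three theorems and their proofs.

\subsection{Notations}
We write $x=(x_1,x')\in\R^d$, $\partial_i=\partial/\partial x_i$ and $w_+=\max(w,0)$. The coordinate vectors are $e_1,\dots,e_d$, the ball of radius $\rho$ about $x$ is $B_\rho(x)$, and $B_\rho=B_\rho(0)$. Averages are denoted by $\fint$. Smooth means $C^\infty$, submanifolds are smooth and embedded, and $C^s$ is the H\"older space when $s$ is not an integer. Statements about the Sobolev spaces $W^{k,q}$ hold for every $q\in(d,\infty)$. The letters $c,C$ denote positive constants that may change from line to line.

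A function $F$ has an \emph{expansion of order $n$} at $x$ if $\fint_{B_\rho(x)}|F-P|=o(\rho^n)$ as $\rho\to0$, for some polynomial $P$ of degree at most $n$. The expansion is \emph{uniform} if the average can be replaced by the supremum.

\section{Model Setup}\label{sec:model}
We use the model of \cite{WYZZ} with smooth coefficients. The action set $U\subset\R^\ell$ is nonempty and compact, and may be finite. A \emph{policy} is a Borel map $\pi$ from $\R^d$ to the set $\Pc(U)$ of probability measures on $U$. For a function $F(t,x,a)$ we put $F^\pi(t,x)=\int_UF(t,x,a)\pi(x,da)$. The state and the payoffs are given by
\[
dX_t=b^\pi(X_t)dt+\sigma(X_t)dW_t,\qquad
V^\pi(t,x)=\E_x\int_0^\infty r^\pi(t+u,X_u)\,du,\qquad J^\pi=V^\pi(0,\cdot),
\]
where $W$ is a $d$-dimensional Brownian motion. The reward has the form
\[
r(t,x,a)=r_0(t,x,a)+\delta(t)f(x,a).
\]
Here $b,\sigma,r_0,\delta$ are fixed and $f$ is a perturbation. The next two assumptions are in force throughout.

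\begin{Assumption}\label{as:b}
The maps $b:\R^d\times\R^\ell\to\R^d$ and $\sigma:\R^d\to\R^{d\times d}$ are smooth. They and their first derivatives in $x$ are bounded on $\R^d\times U$, and $\sigma\sigma^T$ is uniformly positive definite.
\end{Assumption}

\begin{Assumption}\label{as:r}
The functions $r_0:[0,\infty)\times\R^d\times\R^\ell\to\R$ and $\delta:[0,\infty)\to\R$ are smooth, $\delta(0)=1$, and
\[
\int_0^\infty\Big(\sup_{\R^d\times U}|\partial_t^jr_0(t,\cdot,\cdot)|+|\delta^{(j)}(t)|\Big)dt<\infty,\qquad j=0,1,2,3.
\]
\end{Assumption}

The state equation has a unique strong solution for every policy \cite{Ver}. Non-exponential discounting corresponds to $r_0(t,x,a)=\delta(t)f_0(x,a)$.

Let $\omega(x)=\exp(-\sqrt{1+|x|^2})$. For $0\le s<\infty$, let $\Fc^s$ be the completion of $C_c^\infty(\R^d\times\R^\ell)$ in the norm
\[
\|f\|_s:=\|f/\omega\|_{C^s(\R^d\times\R^\ell)},
\]
and let $\Fc^\infty$ be its completion with respect to all these norms. A property holds for \emph{generic} $f\in\Fc^s$ if it holds on a countable intersection of open dense subsets of $\Fc^s$. Such a set is dense by Baire's theorem.

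\begin{Definition}
A policy $\pi$ is an equilibrium if
\[
\limsup_{\eps\to0+}\eps^{-1}\big(J^{\pi'\otimes_\eps\pi}(x)-J^\pi(x)\big)\le0
\]
for all $x$ and all progressively measurable $\Pc(U)$-valued processes $\pi'$. Here $\pi'\otimes_\eps\pi$ follows $\pi'$ until time $\eps$ and $\pi$ afterwards. We denote by $\Ec(f)$ the set of equilibria for the perturbation $f$. A policy is pure if $\pi(x)$ is a Dirac mass for a.e.\ $x$.
\end{Definition}

Let $L^\pi=\frac12\tr(\sigma\sigma^TD^2)+b^\pi\cdot D$. For a closed set $A$ that meets $U$, define
\begin{gather*}
H(x,p,a)=b(x,a)\cdot p+r(0,x,a),\qquad H_A(x,p)=\max_{a\in U\cap A}H(x,p,a),\\
U^\pi(x)=\argmax_{a\in U}H(x,DJ^\pi(x),a).
\end{gather*}
Policies that agree a.e.\ are identified. With the topology of Young measures they form a compact convex metrizable set. The following lemma collects basic facts, most of which appear in some form in \cite{WYZZ,WZ}.

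\begin{Lemma}\label{lm:basic}
Let $f\in\Fc^0$ and let $\pi$ be a policy.
\begin{itemize}
\item[(i)] For $j=0,1,2$, the function $u_j=\partial_t^jV^\pi(0,\cdot)$ belongs to $W^{2,q}_{\rm loc}$, and
\begin{equation}\label{eq:uj}
L^\pi u_j+\partial_t^jr^\pi(0,\cdot)+u_{j+1}=0\quad\text{a.e.},\qquad j=0,1.
\end{equation}
\item[(ii)] $\pi\in\Ec(f)$ if and only if $\pi(x,U^\pi(x))=1$ for a.e.\ $x$. In that case $J=J^\pi$ satisfies
\begin{equation}\label{eq:EHJB}
\tfrac12\tr(\sigma\sigma^TD^2J)+H_U(x,DJ)+u_1=0\quad\text{a.e.},
\end{equation}
and $J\in W^{3,q}_{\rm loc}\subset C^2$ if $f$ is locally Lipschitz.
\item[(iii)] If $f_n\to f$ in $\Fc^0$ and $\pi_n\to\pi$, the corresponding payoffs $J^{\pi_n}$ converge to $J^\pi$ in $C^1_{\rm loc}$. The correspondence $\Ec$ has a closed graph and nonempty values.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) Let $(P_u)$ be the semigroup of $X$. For bounded Borel $F$ and $\rho>0$, the function $R_\rho F=\int_0^\infty e^{-\rho u}P_uF\,du$ is the unique bounded $W^{2,q}_{\rm loc}$ solution of $(\rho-L^\pi)v=F$. Its $W^{2,q}$ norm on unit balls is at most $C\|F\|_\infty$, with $C$ independent of $\pi$; see \cite{Kry80,Kry08}. For $j\le3$, the functions $V_j(t)=\int_0^\infty P_u[\partial_t^jr^\pi(t+u)]du$ are bounded. For $j\le2$, the function $\partial_t^jr$ is bounded, $V_j=\partial_t^jV^\pi$, and Fubini's theorem gives
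\[
P_uV_j(t)-V_j(t)=-\int_0^uP_v\big[\partial_t^jr^\pi(t)+V_{j+1}(t)\big]dv .
\]
Hence $V_j(t)=R_1[V_j(t)+\partial_t^jr^\pi(t)+V_{j+1}(t)]$. This proves (i). It also shows that
\begin{equation}\label{eq:lin}
\partial_tV^\pi+L^\pi V^\pi+r^\pi=0\quad\text{a.e.},
\end{equation}
and that $V^\pi(t,\cdot)$ and $\partial_tV^\pi(t,\cdot)$ are bounded in $W^{2,q}$ on unit balls, uniformly in $t$ and $\pi$. In particular, $D_xV^\pi$ is Lipschitz in $t$, uniformly in $x$.

(ii) Put $G(x,a)=H(x,DJ^\pi(x),a)-\int_UH(x,DJ^\pi(x),a')\pi(x,da')$. If $X'$ is the state under $\pi'$, the It\^o--Krylov formula and \eqref{eq:lin} give
\[
J^{\pi'\otimes_\eps\pi}(x)-J^\pi(x)=\E_x\int_0^\eps\!\int_UG(X'_u,a)\pi'_u(da)\,du+O(\eps^2).
\]
If $\pi(x,U^\pi(x))=1$ a.e., then $\sup_aG(\cdot,a)\le0$ outside a null set. By Krylov's estimate $X'$ spends no time in that set, so $\pi\in\Ec(f)$. Conversely, let $\pi\in\Ec(f)$ and take for $\pi'$ a constant action $a$. The transition density of $X'$ has a Gaussian upper bound, so the difference quotient tends to $G(x,a)$ at Lebesgue points of $G(\cdot,a)$. Letting $a$ range over a countable dense set gives $\sup_aG(\cdot,a)\le0$ a.e., which is the stated condition. Now \eqref{eq:EHJB} is \eqref{eq:uj} with $j=0$, and the last claim follows from interior elliptic regularity.

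(iii) By the bounds in (i), along a subsequence $V^{\pi_n}$ and $D_xV^{\pi_n}$ converge locally uniformly, while $\partial_tV^{\pi_n}$ and $D_x^2V^{\pi_n}$ converge weakly in $L^q_{\rm loc}$. The averaged drifts and rewards converge weakly-$*$. The limit thus solves \eqref{eq:lin}. It is bounded and tends to zero uniformly as $t\to\infty$, so it equals $V^\pi$ by the It\^o--Krylov formula.

Call $\pi'$ a best response to $(f,\pi)$ if
\[
\int_{\R^d}\omega(x)\int_U\big[H_U(x,DJ^\pi(x))-H(x,DJ^\pi(x),a)\big]\pi'(x,da)\,dx=0 .
\]
This condition is closed in $(f,\pi,\pi')$, and best responses form a nonempty convex set. By (ii), $\Ec$ has a closed graph, and the Kakutani--Fan--Glicksberg theorem gives $\Ec(f)\ne\emptyset$.
\end{proof}

For a compact set $K\subset\R^d$ and pairwise disjoint closed sets $A,A',A''\subset\R^\ell$, define
\begin{align*}
\mathsf M_{K,A,A'}(f)&=\sup_{\pi\in\Ec(f)}\int_K\min\{\pi(x,A),\pi(x,A')\}\,dx,\\
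\mathsf N_{K,A,A',A''}(f)&=\sup_{\pi\in\Ec(f)}\Leb\{x\in K:\ U^\pi(x)\text{ meets each of }A,A',A''\}.
\end{align*}

\begin{Lemma}\label{lm:usc}
Both functionals are upper semicontinuous on every $\Fc^s$. Consequently, if one of them has infimum zero on every nonempty open subset of $\Fc^s$, then it vanishes for generic $f\in\Fc^s$.
\end{Lemma}

\begin{proof}
Let $f_n\to f$ and $\pi_n\in\Ec(f_n)$. Along a subsequence, $\pi_n\to\pi\in\Ec(f)$. The integral in $\mathsf M$ is the infimum over Borel sets $K'\subset K$ of $\int_{K'}\pi(x,A)dx+\int_{K\setminus K'}\pi(x,A')dx$. Each of these expressions is upper semicontinuous in $\pi$, because $A$ and $A'$ are closed. For $\mathsf N$, Lemma \ref{lm:basic}(iii) shows that a point lying in infinitely many of the sets defined by $(f_n,\pi_n)$ lies in the set defined by $(f,\pi)$, and Fatou's lemma applies. Finally, under the last hypothesis, the sets where the functional is less than $1/j$, $j\in\N$, are open and dense.
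\end{proof}

\section{Generic Equilibria Mix at Most Two Actions}\label{sec:two}
In this section we bound the number of tied actions. Besides its own interest, the bound will reduce the proof of Theorem \ref{thm:pure}(ii) to a problem with two actions.

\begin{Theorem}\label{thm:two}
Let $0\le s\le\infty$, and suppose that $U$ is a countable union of submanifolds of $\R^\ell$. For generic $f\in\Fc^s$ and every $\pi\in\Ec(f)$, the set $U^\pi(x)$, and hence the support of $\pi(x)$, has at most two points for a.e.\ $x$.
\end{Theorem}

\begin{Remark}
The submanifolds may have any dimensions, including zero. Finite sets, polytopes, closures of bounded smooth domains and compact semialgebraic sets are all allowed.
\end{Remark}

\subsection{Proof of Theorem \ref{thm:two}}
The theorem follows from a statement about arbitrary gradients. Let $\Theta$ be the finite-dimensional space of polynomials in $(x,a)$ of degree at most $3d+2$.

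\begin{Proposition}\label{prop:three}
Let $U$ be as in Theorem \ref{thm:two} and let $f$ be smooth. Almost every $\theta\in\Theta$ has the following property. For every $J\in C^2(\R^d)$, the function
\[
a\mapsto H(x,DJ(x),a)+\omega(x)^2\theta(x,a)
\]
has at most two maximizers on $U$ for a.e.\ $x$.
\end{Proposition}

\begin{proof}
{\bf Step 1.} We construct a manifold on which the ties can be differentiated. The set of triples $(\theta,J,x)$ with at least three maximizers is an $F_\sigma$ set. The set of exceptional $\theta$ is therefore the projection of a Borel subset of $\Theta\times C^2(\R^d)$, and so it is Lebesgue measurable. Suppose that it has positive measure. Apply the Jankov--von Neumann selection theorem \cite[Theorem 18.1]{Kechris} twice and discard null sets. We obtain a Borel family $J_\theta\in C^2(\R^d)$, a Borel set $E\subset\Theta\times\R^d$ of finite positive measure, submanifolds $M_0,M_1,M_2\subset U$, and Borel maps $a_i:E\to M_i$ whose values are three distinct maximizers. Let $\mu$ be the image of Lebesgue measure on $E$ under
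\[
(\theta,x)\mapsto(\theta,x,DJ_\theta(x),a_0,a_1,a_2)\in\Theta\times\R^d\times\R^d\times M_0\times M_1\times M_2 .
\]
From now on $\theta,x,p,a_0,a_1,a_2$ denote the projections on the factors of this product.

Choose a submanifold $S$ of the product with $\mu(S)>0$ and of least possible dimension. For a function or a differential form $F$ on $S$, write $F\approx0$ if $F$ vanishes at $\mu$-a.e.\ point of $S$. If $F$ is a smooth function, then $\{F=0,\ dF\ne0\}$ is a submanifold of smaller dimension and is $\mu$-null. Hence
\begin{equation}\label{eq:ideal}
\text{if $F$ is smooth and }F\approx0,\text{ then all derivatives of $F$ on $S$ are }\approx0 .
\end{equation}
This remains true if $\mu$ is restricted to a Borel subset, or $S$ to an open subset.

The $(\theta,x)$-marginal of $\mu$ is absolutely continuous. By Sard's theorem, the map $(\theta,x)$ is a submersion at $\mu$-a.e.\ point of $S$. At each such point there is a set $I\subset\{1,\dots,d\}$ such that the components of $d\theta,dx,dp_I$ form a basis for the span of the components of $d\theta,dx,dp$. Restrict $\mu$ so that $I$ is constant, and shrink $S$, keeping $\mu(S)>0$. We may then assume that $S$ is an open box with coordinates $(\theta,x,p_I,z)$, where $z\in\R^n$ and $n\ge0$, and that
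\[
p_j=\psi_j(\theta,x,p_I,z),\qquad \partial_z\psi_j\approx0,\qquad j\notin I.
\]

{\bf Step 2.} Put $Q=D^2J_\theta(x)$. For $e\in\R^d$, let $\hat e=e\cdot\partial_x+(Qe)_I\cdot\partial_{p_I}$. We claim that at $\mu$-a.e.\ point this tangent vector satisfies
\begin{equation}\label{eq:lift}
d\theta(\hat e)=0,\qquad dx(\hat e)=e,\qquad dp(\hat e)=Qe\qquad\text{for all }e\in\R^d.
\end{equation}
Only the components $p_j$ with $j\notin I$ need an argument. Fix $\theta$ and such a $j$, and set
\[
G(x,z)=\partial_jJ_\theta(x)-\psi_j(\theta,x,(DJ_\theta(x))_I,z).
\]
This function is $C^1$ on its open domain, and its $z$-derivatives of all orders are continuous. Let $Z$ be the set where $G$ and all its $z$-derivatives vanish. Consider a compact box on which $|\partial_{x_k}G|\ge c$. If $(x,z)$ and $(\tilde x,\tilde z)$ are points of $Z$ in the box and $x-\tilde x$ is parallel to $e_k$, then Taylor's formula in $z$ gives
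\[
c|x-\tilde x|\le|G(x,\tilde z)-G(\tilde x,\tilde z)|=|G(x,\tilde z)|\le C|z-\tilde z|^{n+1}.
\]
Cut the range of $z$ into $O(\eps^{-n})$ cubes of side $\eps$. It follows that the $x$-projection of the part of $Z$ in the box meets each line parallel to $e_k$ in a set of length $O(\eps)$. This projection is therefore null. By a countable covering, the $x$-projection of $Z\cap\{D_xG\neq0\}$ is null. By \eqref{eq:ideal}, $\mu$-a.e.\ point has $(x,z)\in Z$. Fubini's theorem now gives $D_xG=0$ at $\mu$-a.e.\ point, which is \eqref{eq:lift}.

{\bf Step 3.} Let $\Omega=\sum_kdx_k\wedge dp_k$, a closed form on $S$. For a smooth map $g:S\to\Theta^*$, let $g\,d\theta$ denote the one-form $Y\mapsto g(d\theta(Y))$. Call $(X,g)$ a \emph{characteristic pair} if $X$ is a smooth vector field on $S$ with
\[
d\theta(X)=0,\qquad \iota_X\Omega+g\,d\theta\approx0 .
\]
If $(X,g)$ and $(Y,\tilde g)$ are characteristic pairs, so is $([X,Y],X\tilde g-Yg)$. Indeed, with $\mathrm{Lie}_X$ the Lie derivative, \eqref{eq:ideal} and Cartan's formula give
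\[
\iota_{[X,Y]}\Omega=\mathrm{Lie}_X\iota_Y\Omega-\iota_Y\,d\,\iota_X\Omega\approx-(X\tilde g)\,d\theta+(Yg)\,d\theta .
\]
For $\phi\in\Theta$, let $\partial_\phi$ be the corresponding coordinate vector field. Evaluating the defining relation on $\partial_\phi$ gives
\begin{equation}\label{eq:span}
g(\phi)\approx-dx(X)\cdot\partial_\phi p .
\end{equation}
Thus, for any finite family of characteristic pairs, at $\mu$-a.e.\ point the forms $g$ span a subspace of $\Theta^*$ of dimension at most $d$.

Each tie produces a characteristic pair. For $i=1,2$, the perturbed Hamiltonians at $a_i$ and $a_0$ agree $\mu$-a.e. Differentiate this equality on $S$, using \eqref{eq:ideal}. The terms in $da_i$ and $da_0$ vanish a.e., since each action is a critical point on its own manifold. We get
\[
\xi_i\cdot dp-\eta_i\cdot dx+g_i\,d\theta\approx0,
\]
where $\eta_i:S\to\R^d$ is smooth and
\[
\xi_i=b(x,a_i)-b(x,a_0),\qquad g_i(\phi)=\omega(x)^2\big(\phi(x,a_i)-\phi(x,a_0)\big).
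\]
Evaluation on $\hat e$ gives $\xi_i\cdot Qe\approx\eta_i\cdot e$. Since $Q$ is symmetric, $\eta_i\approx Q\xi_i$. The smooth field $X_i=\xi_i\cdot\partial_x+(\eta_i)_I\cdot\partial_{p_I}$ therefore equals $\hat\xi_i$ a.e., and \eqref{eq:lift} gives $dp(X_i)\approx\eta_i$. So $(X_i,g_i)$ is a characteristic pair. As $a_1\neq a_0$, we have $g_1\ne0$, and \eqref{eq:span} shows that $\xi_1\ne0$ a.e.

{\bf Step 4.} Bracketing $(X_2,g_2)$ repeatedly with $(X_1,g_1)$ gives characteristic pairs with second components
\[
G_k=X_1^kg_2+\mathcal D_kg_1,\qquad k=0,\dots,d,
\]
where $\mathcal D_k$ is a scalar differential operator of order at most $k$. Fix a point of $S$ at which the three actions are distinct, $\xi_1\neq0$, and \eqref{eq:span} holds for these pairs. Denote values at this point by bars. For $i=0,1$, choose an affine function $l_i$ on $\R^\ell$ with $l_i(\bar a_i)=0$ and $l_i(\bar a_2)=1$. Define elements of $\Theta$ by
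\[
\phi_j(x,a)=\big(l_0(a)l_1(a)\big)^{d+1}\big(\bar\xi_1\cdot(x-\bar x)\big)^j,\qquad j=0,\dots,d.
\]
As functions on $S$, both $\phi_j(x,a_0)$ and $\phi_j(x,a_1)$ vanish at the chosen point together with their derivatives of order at most $d$. At that point, therefore,
\[
G_k(\phi_j)=X_1^k\big[\omega(x)^2\phi_j(x,a_2)\big]=
\begin{cases}0,&k<j,\\ j!\,\omega(\bar x)^2|\bar\xi_1|^{2j}\ne0,&k=j.\end{cases}
\]
The $d+1$ forms $G_0,\dots,G_d$ are thus linearly independent, contradicting \eqref{eq:span}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:two}]
Let $\chi\in C_c^\infty(\R^\ell)$ equal one on $U$. The linear map $\theta\mapsto\omega^2\chi\theta$ sends $\Theta$ into $\Fc^\infty$. By Proposition \ref{prop:three} and Lemma \ref{lm:basic}(ii),
\begin{equation}\label{eq:dense}
\text{the smooth $f\in\Fc^s$ at which all functionals $\mathsf N$ vanish are dense in }\Fc^s.
\end{equation}
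Apply Lemma \ref{lm:usc} with $K$ a closed ball of integer radius about $0$ and with $A,A',A''$ disjoint closed balls having rational centers and radii. There are countably many such choices, and they separate any three distinct actions.
\end{proof}

\section{Generic Purity below the Threshold}\label{sec:pure}
We now show that ties between two actions do not lead to randomization when the reward is typical in a class of limited smoothness.

\begin{Theorem}\label{thm:pure}
In each of the following cases, for generic $f\in\Fc^s$ all equilibria are pure:
\begin{itemize}
\item[(i)] $0\le s<3$, $d\ge1$, and $U$ is any nonempty compact set;
\item[(ii)] $0\le s<4$, $d\ge2$, and $U$ is finite.
\end{itemize}
In particular, in these cases a generic problem has a pure equilibrium.
\end{Theorem}

\begin{Remark}
Let $f$ be generic as in (i), and suppose that the assumptions of \cite{WYZZ} also hold. The regularized equilibria $\pi^n$ constructed there converge along a subsequence, as Young measures, to an equilibrium \cite[Lemma 4.1 and Theorem 4.2]{WYZZ}. This limit is now given by a Borel map $a^*:\R^d\to U$. Testing against $\mathbf 1_K(x)|a-a^*(x)|$ shows that, along the subsequence,
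\[
\int_K\int_U|a-a^*(x)|\,\pi^n(x,da)\,dx\to0\qquad\text{for every compact }K.
\]
So the convergence is strong, and the randomization disappears together with the entropy.
\end{Remark}

\subsection{Proof of Theorem \ref{thm:pure}(i)}
We start with two lemmas that serve both parts. The first relies on the following results of Calder\'on and Zygmund \cite{CZ}.
\begin{itemize}
\item[(CZ1)] A function in $W^{2,q}_{\rm loc}$, $q>d$, has a uniform expansion of order two at a.e.\ point. On each ball it coincides with a $C^2$ function outside a set of arbitrarily small measure.
\item[(CZ2)] Let $\Lc$ be a second-order elliptic operator with smooth coefficients. If $u\in W^{2,q}_{\rm loc}$ and $\Lc u$ has a uniform expansion of order two at a.e.\ point, then for a.e.\ $x$ there is a polynomial $Q$ of degree at most four such that
\begin{equation}\label{eq:CZ}
\fint_{B_\rho(x)}|D^j(u-Q)|=o(\rho^{4-j}),\qquad j=0,1,2.
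\end{equation}
\end{itemize}

\begin{Lemma}\label{lm:four}
If $f\in\Fc^2$ and $\pi\in\Ec(f)$, then $u=J^\pi$ satisfies \eqref{eq:CZ} at a.e.\ $x$.
\end{Lemma}

\begin{proof}
Write $J=J^\pi$. By \eqref{eq:EHJB}, (CZ1) for $u_1$, and (CZ2), it suffices to show that $H_U(x,DJ(x))$ has a uniform expansion of order two a.e. We have $DJ\in W^{2,q}_{\rm loc}$. Let $P$ be a $C^2$ map that agrees with $DJ$ outside a small subset of a given ball. At a.e.\ point $x_0$ of $\{DJ=P\}$, this set has density one and $DJ$ has a uniform expansion of order two, so $DJ-P=o(|x-x_0|^2)$. Since $H_U$ is Lipschitz in $p$, we may replace $DJ$ by $P$ at such points. The function $H_U(x,P(x))$ is a supremum of functions that are locally bounded in $C^2$, uniformly in $a$. It is therefore locally semiconvex, and Alexandrov's theorem applies.
\end{proof}

Set $h_k=1/k!$. For non-integer $\kappa\in(0,4)$, the lacunary series
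\[
\Lambda_\kappa(y)=\sum_{k\ge1}h_k^\kappa\cos(y/h_k)
\]
belongs to $C^\kappa(\R)$, and $\Lambda_\kappa''=-\Lambda_{\kappa-2}$ if $\kappa>2$. Note also that compactly supported $C^\kappa$ functions lie in $\Fc^s$ for $s<\kappa$, by mollification.

\begin{Lemma}\label{lm:lac}
Fix $\kappa$ and $N\in\N$, and put $\varphi_\theta(x)=\sum_{i=1}^N\theta_i\Lambda_\kappa(ix_d)$ for $\theta\in\R^N$. There are $c>0$ and $k_0$ such that
\[
h_k^{-d}\int_E|\varphi_\theta-P|\ge c|\theta|h_k^\kappa
\]
for all $k\ge k_0$, all $\theta$, all polynomials $P$ of degree at most four, and all measurable sets $E$ that fill at least half of a ball of radius $h_k$.
\end{Lemma}

\begin{proof}
For a continuous function $F$ on $\overline B_1$, let $[F]$ be the infimum of $\int_E|F|$ over sets $E$ filling at least half of $B_1$. This functional is positively homogeneous and Lipschitz for the uniform norm, and it is positive on nonzero real analytic functions. By compactness,
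\[
\Big[\sum_i\theta_i\cos(iy_d+\vartheta_i)-P\Big]\ge2c\,(|\theta|+|P|)
\]
for all phases $\vartheta_i$, where $|P|$ is any norm on the polynomials of degree at most four. Now consider $h_k^{-\kappa}\varphi_\theta(x_0+h_ky)$ for $y\in B_1$. The terms of index $k$ give a sum of cosines as above. The terms of index $j<k$ differ from their cubic Taylor polynomial by at most $C|\theta|\sum_{j<k}(h_k/h_j)^{4-\kappa}$. The remaining terms are bounded by $C|\theta|\sum_{j>k}(h_j/h_k)^\kappa$. Both sums tend to zero as $k\to\infty$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:pure}(i)]
Fix a closed ball $K\subset\R^d$, disjoint closed balls $A,A'$ that meet $U$, and $f\in C_c^\infty$. By Lemma \ref{lm:usc} and a countable intersection, it suffices to find zeros of $\mathsf M_{K,A,A'}$ arbitrarily close to $f$.

Take $\max(s,2)<\kappa<3$. Let $n$ be the dimension of the space of polynomial maps $\R^d\to\R^d$ of degree at most three, and choose $N$ with $(3-\kappa)N>3n$. Let $\chi\in C_c^\infty$ equal one near $K\times A$ and vanish on $\R^d\times A'$. Put $f_\theta=f+\chi\varphi_\theta$, and let $G=H_{A'}-H_A$, computed with $f$. The function $G$ is Lipschitz in $p$.

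For $j,k\in\N$, let $\mathcal B_{j,k}$ be the set of $(\theta,x_0)\in\R^N\times K$ for which some polynomial map $P$ of degree at most three, with coefficients bounded by $j$, satisfies
\[
|\varphi_\theta(x)-G(x,P(x))|\le h_k^3\quad\text{on at least three quarters of }B_{h_k}(x_0).
\]
This set is closed. Fix $x_0$ and $j$, and divide the range of the coefficients into $O(h_k^{-3n})$ cells of diameter $h_k^3$. If $\theta$ and $\tilde\theta$ admit polynomials in the same cell, then $|\varphi_{\theta-\tilde\theta}|\le Ch_k^3$ on half of the ball. By Lemma \ref{lm:lac}, $|\theta-\tilde\theta|\le Ch_k^{3-\kappa}$ for large $k$. The section of $\mathcal B_{j,k}$ at $x_0$ thus has measure $O(h_k^{(3-\kappa)N-3n})$, which tends to zero. Hence $\mathcal B=\bigcup_j\bigcap_{k\ge j}\mathcal B_{j,k}$ is null. By Fubini's theorem, there are arbitrarily small $\theta$ whose section $\mathcal B^\theta\subset K$ is null.

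Take such a $\theta$ and any $\pi\in\Ec(f_\theta)$. Let $T$ be the set of $x\in K$ at which $\pi(x)$ charges both $A$ and $A'$. By Lemma \ref{lm:basic}(ii), $\varphi_\theta=G(\cdot,DJ^\pi)$ a.e.\ on $T$. By Lemma \ref{lm:four}, a.e.\ point of $T$ is a density point at which $DJ^\pi$ has an expansion of order three. Every such point lies in $\mathcal B^\theta$, by Chebyshev's inequality. So $T$ is null, and $\mathsf M_{K,A,A'}(f_\theta)=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pure}(ii)}
To gain the fourth derivative, we use a perturbation that is constant along the difference of two drifts and rough across it.

\begin{Proposition}\label{prop:rigid}
Let $d\ge2$, $3<\kappa<4$, $\eps\ne0$, $f\in\Fc^2$ and $\pi\in\Ec(f)$. Let $a,a'\in U$, and suppose that the following hold on an open set $O$, in some smooth coordinates $(x_1,\dots,x_d)$:
\begin{itemize}
\item[(a)] $U^\pi(x)\subset\{a,a'\}$;
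\item[(b)] the vector field $b(\cdot,a)-b(\cdot,a')$ is $\partial_1$;
\item[(c)] $f(\cdot,a')$ and $f(\cdot,a)-\eps\Lambda_\kappa(x_d)$ are smooth.
\end{itemize}
Then $\pi(x)$ is a Dirac mass for a.e.\ $x\in O$.
\end{Proposition}

\begin{proof}
We work in the given coordinates; smooth changes of variables preserve \eqref{eq:CZ}. Let $\Lc$ be the generator for the action $a'$, so that $\Lc+\partial_1$ is the generator for $a$. The commutator $\Lc'=\partial_1\Lc-\Lc\partial_1$ has smooth coefficients and contains only derivatives of orders one and two. Put
\begin{gather*}
J=J^\pi,\qquad \beta=\pi(\cdot,\{a\}),\qquad g=r(0,\cdot,a)-r(0,\cdot,a')=g_0+\eps\Lambda_\kappa(x_d),\\
w=\partial_1J+g,\qquad Z=-u_1-r(0,\cdot,a').
\end{gather*}
Here $g_0$ is smooth and $w,Z\in W^{2,q}_{\rm loc}$. By Lemma \ref{lm:basic}(ii), $\beta=1$ a.e.\ on $\{w>0\}$ and $\beta=0$ a.e.\ on $\{w<0\}$. The equations \eqref{eq:uj} become
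\begin{equation}\label{eq:sys}
\Lc J+w_+=Z,\qquad \Lc Z=\Phi-m\beta,
\end{equation}
where
\begin{gather*}
\Phi=u_2+\partial_tr(0,\cdot,a')-\Lc r(0,\cdot,a'),\qquad m=\partial_1Z+m_0,\\
m_0=\partial_1r(0,\cdot,a')-\partial_tr(0,\cdot,a)+\partial_tr(0,\cdot,a').
\end{gather*}
The functions $\Phi$ and $m$ are continuous, and $m_0\in C^2$.

{\bf Step 1.} We show that $\{w=0,\ m=0\}$ is null. Differentiating the first equation in \eqref{eq:sys} gives
\[
\Lc w+\partial_1w_+=\partial_1Z-\Lc'J+\Lc g .
\]
The left side vanishes a.e.\ on $\{w=0\}$. So $\Lc g=\Lc'J+m_0$ a.e.\ on $\{w=0,\ m=0\}$. The coefficient of $\partial_d^2$ in $\Lc$ is positive, and we can solve this identity for $\Lambda_\kappa''$. Since $\Lambda_\kappa'\in C^2$, Lemma \ref{lm:four} shows that $\Lambda_{\kappa-2}(x_d)$ agrees a.e.\ on this set with a function that has expansions of order two a.e. As $\kappa-2<2$, a density point with such an expansion would contradict Lemma \ref{lm:lac}.

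{\bf Step 2.} Suppose that $\{0<\beta<1\}$ has positive measure. We choose a good point and subtract a smooth reference function. By Step 1, Lemma \ref{lm:four} and Egorov's theorem, there is a set $E\subset\{0<\beta<1,\ w=0,\ m\ne0\}$ of positive measure such that \eqref{eq:CZ} holds for $J$ at each point of $E$, and
\begin{equation}\label{eq:egorov}
\sup_{y\in E}\ \inf_{\deg P\le4}\ \fint_{B_{h_k}(y)}|J-P|=o(h_k^4).
\end{equation}
Almost every point of $E$ is a Lebesgue point of $\beta$, a density point of $E$, and a one-dimensional density point of $E$ on its line parallel to $e_1$. Take such a point as the origin. Let $\Lambda(x_d)$ denote the corresponding translate of $\eps\Lambda_\kappa$, and let $Q$ be the polynomial in \eqref{eq:CZ}.

Let $P_0$ be the cubic Taylor polynomial of $\Lambda$ at zero, and put $\gamma(x)=\Lambda(x_d)-P_0(x_d)$. Then $|D^j\gamma|\le C|x_d|^{\kappa-j}$ for $j\le2$. Near the origin define
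\[
\tilde J(x)=Q(0,x')-\int_0^{x_1}\big(g_0(y,x')+P_0(x_d)\big)dy,\qquad v=J-\tilde J,\qquad z=Z-\Lc\tilde J.
\]
The function $\tilde J$ is smooth. With the continuous function $\tilde\Phi=\Phi-\Lc^2\tilde J$, we have
\begin{equation}\label{eq:vz}
w=\partial_1v+\gamma,\qquad \Lc v+w_+=z,\qquad \Lc z=\tilde\Phi-m\beta .
\end{equation}
The average over $B_\rho$ of $|w-(\partial_1Q+g_0+P_0)|$ is $o(\rho^3)$, and $w$ vanishes on a set of density one at the origin. Hence the smooth function $\partial_1(Q-\tilde J)=\partial_1Q+g_0+P_0$ is $O(|x|^4)$, and $Q-\tilde J=O(|x|^5)$. It follows from \eqref{eq:CZ} and \eqref{eq:vz} that
\begin{equation}\label{eq:start}
\fint_{B_\rho}|v|=o(\rho^4),\qquad \fint_{B_\rho}|z|=o(\rho^2).
\end{equation}
Test the last equation of \eqref{eq:vz} against an approximate identity at the origin. By \eqref{eq:start}, $\tilde\Phi(0)=m(0)\beta(0)$.

Assume that $m(0)>0$. Since $0<\beta(0)<1$, we have $\tilde\Phi-m\le-c$ and $\tilde\Phi\ge c$ on a small ball $B_{\rho_1}\Subset O$ with $\rho_1\le1$. Therefore
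\begin{equation}\label{eq:sign}
w\,\Lc z\le-c|w|\quad\text{a.e. on }B_{\rho_1}.
\end{equation}
If $m(0)<0$, then $w\Lc z\ge c|w|$ instead. In that case the argument below applies with the segment $I$ pointing in the direction $-e_1$, and with both sides of \eqref{eq:identity} multiplied by $-1$.

{\bf Step 3.} We record an interior estimate. Define
\[
\Sc(y,\rho)=\rho^{-2}\sup_{B_\rho(y)}\big(|z|+\rho|Dz|+|Dv|+|D^2v|\big).
\]
There are $C_0,\vartheta>0$ such that, if $y$ lies on the $x_1$-axis, $B_\rho(y)\subset B_{\rho_1}$ and $\rho\le\eta\le1$, then
\begin{equation}\label{eq:interior}
\fint_{B_\rho(y)}|v|\le\eta\rho^4\quad\text{and}\quad\fint_{B_\rho(y)}|z|\le\rho^2\qquad\Longrightarrow\qquad\Sc(y,\rho/2)\le C_0\eta^\vartheta .
\end{equation}
To see this, rescale to $B_1$ by setting $\hat v=\rho^{-4}v(y+\rho\,\cdot)$, $\hat z=\rho^{-2}z(y+\rho\,\cdot)$ and $\hat\gamma=\rho^{-3}\gamma(y+\rho\,\cdot)$. The rescaled operator $\hat\Lc$ is uniformly elliptic with coefficients bounded in $C^1$, and $\hat\gamma$ is bounded in $C^1$. Moreover,
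\[
|\hat\Lc\hat z|\le C,\qquad \hat\Lc\hat v+\rho(\partial_1\hat v+\hat\gamma)_+=\hat z .
\]
Interior $L^q$ estimates bound $\hat z$ in $W^{2,q}(B_{0.9})$. The second equation is linear in $\hat v$ with a bounded drift, since its second term equals $\rho\beta(\partial_1\hat v+\hat\gamma)$. This bounds $\hat v$ in $W^{2,q}(B_{0.8})$, and then in $W^{3,q}(B_{0.7})$. Interpolation with the $L^1$ bound makes $\|\hat v\|_{C^2(B_{0.7})}$ at most a constant times a positive power of $\eta$. The same is true of $\|\hat z\|_{C^0(B_{0.7})}$ by the second equation, and of $\|\hat z\|_{C^1(B_{0.7})}$ by a further interpolation. This proves \eqref{eq:interior}. In particular, \eqref{eq:start} gives
\begin{equation}\label{eq:origin}
\Sc(0,\rho)\to0\quad\text{as }\rho\to0 .
\end{equation}

{\bf Step 4.} We prove an energy estimate on a tube. Let $\tau,\varpi\in(0,1)$ be small numbers, to be fixed in Step 5. By \eqref{eq:origin}, there is $\rho_0<\rho_1/2$ with $4\Sc(0,2\rho)\le\varpi$ for $\rho\le\rho_0$. Let $k$ be large and $h=h_k$. By one-dimensional density, we can choose $T$ with
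\[
\tfrac12\tau h^{4-\kappa}\le T\le\tau h^{4-\kappa},\qquad Te_1\in E .
\]
Since $3<\kappa<4$, we have $T\to0$ and $h/T\to0$. Let $I$ be the segment from $0$ to $Te_1$. Call a scale $\rho$ \emph{good} if $\Sc(y,\rho)\le\varpi$ for every $y\in I$. All scales in $[T,\rho_0]$ are good, because then $B_\rho(y)\subset B_{2\rho}$. Below, $c$ and $C$ do not depend on $\tau,\varpi,\rho_0,k$. The symbol $o(\cdot)$ refers to $k\to\infty$ with $\tau,\varpi,\rho_0$ fixed, and is uniform in $\rho\in[h,2T]$.

We claim the following, provided $\varpi$ is small. If $h\le\rho\le2T$ and all scales in $[\rho,\rho_0]$ are good, then
\begin{equation}\label{eq:key}
\fint_{B_\rho}\big|v(te_1+x)+t\gamma(x)\big|\,dx\le\big(C\varpi\tau+o(1)\big)\rho^4,\qquad0\le t\le T .
\end{equation}
Set
\[
\mathsf d(x)=\rho+\dist(x,I),\qquad \zeta_0(x)=\big(1+\dist(x,I)^2/\rho^2\big)^{-d-3}.
\]
The function $\zeta_0$ is $C^{1,1}$, it satisfies $|D^j\zeta_0|\le C\zeta_0\mathsf d^{-j}$ for $j\le2$, and $\partial_1\zeta_0\le0$ on $\{x_1\ge0\}$. Let $\zeta=\chi\zeta_0$, where $\chi\in C_c^\infty(B_{\rho_0/2})$ takes values in $[0,1]$ and equals one on $B_{\rho_0/4}$. For $x$ in the support of $\chi$, the scale $\mathsf d(x)$ is good. Using it at the point of $I$ nearest to $x$, and noting that $|x_d|\le\mathsf d$, we get
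\begin{equation}\label{eq:pointwise}
|z|+\mathsf d|Dz|\le\varpi\mathsf d^2,\qquad |\Lc'v|+|\Lc\gamma|\le C\mathsf d^{\kappa-2}.
\end{equation}

By \eqref{eq:vz}, $\Lc w=\partial_1z-\partial_1w_+-\Lc'v+\Lc\gamma$. With $\Lc^*$ the formal adjoint, integration by parts gives
\begin{equation}\label{eq:identity}
\begin{aligned}
-\int\zeta w\,\Lc z={}&\frac12\int z^2\partial_1\zeta+\int\zeta z\,(\Lc'v-\Lc\gamma)\\
&+\int w\big(\Lc^*(\zeta z)-\zeta\Lc z\big)-\int w_+\partial_1(\zeta z).
\end{aligned}
\end{equation}
The left side is at least $c\int\zeta|w|$, by \eqref{eq:sign}. The terms containing a derivative of $\chi$ are $O(\rho^{2d+6})$ for fixed $\rho_0$, hence $o(\rho^{d+3})$. We estimate the other terms on the right.

The second derivatives of $z$ cancel in $\Lc^*(\zeta z)-\zeta\Lc z$. By \eqref{eq:pointwise}, the second line of \eqref{eq:identity} is thus at most $C\varpi\int\zeta|w|$, and it is absorbed by the left side if $\varpi$ is small. In the first integral, only $\{x_1<0\}$ can contribute positively. There $\dist(x,I)=|x|$, and $z=o(|x|^2)$ by \eqref{eq:origin}. Rescaling by $\rho$ and dominated convergence show that this contribution is $o(\rho^{d+3})$. The second integral is at most
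\[
C\varpi\int\zeta_0\mathsf d^\kappa\le C\varpi T\rho^{d-1+\kappa}\le C\varpi\tau\rho^{d+3},
\]
where we used $\rho\le2T$ and $T\rho^{\kappa-4}\le Th^{\kappa-4}\le\tau$. Altogether,
\begin{equation}\label{eq:tube}
\int_{\{\dist(\cdot,I)<\rho\}}|w|\le\big(C\varpi\tau+o(1)\big)\rho^{d+3}.
\end{equation}
Since $d\ge2$, the function $\gamma$ does not depend on $x_1$, and so
\[
v(te_1+x)+t\gamma(x)=v(x)+\int_0^tw(x+ue_1)\,du .
\]
Average the absolute value over $x\in B_\rho$. A given point belongs to $B_\rho(ue_1)$ for a set of $u$ of length at most $2\rho$. Hence \eqref{eq:start} and \eqref{eq:tube} give \eqref{eq:key}.

{\bf Step 5.} We descend to the scale $h$. In the situation of \eqref{eq:key}, we have $t|\gamma|\le CT\rho^\kappa\le C\tau\rho^4$ on $B_\rho$. So there is a constant $C_1$, independent of $\tau$ and $\varpi$, such that for large $k$
\[
\fint_{B_\rho(y)}|v|\le C_1\tau\rho^4,\qquad y\in I .
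\]
Now take $\tau$ small and set $\eta=C_1\tau$ and $\varpi=C_0\eta^\vartheta$. Since $\rho$ is good, $|z|\le\rho^2$ on $B_\rho(y)$, and $\rho\le2T\le\eta$ for large $k$. By \eqref{eq:interior}, the scale $\rho/2$ is good. Starting from $[T,\rho_0]$ and repeating this argument, we find that all scales in $[h,\rho_0]$ are good.

We may therefore use \eqref{eq:key} with $\rho=h$ and $t=T$. As $Te_1\in E$ and $\tilde J$ is smooth, \eqref{eq:egorov} gives a polynomial $P_k$ of degree at most four with $\fint_{B_h}|v(Te_1+\cdot)-P_k|=o(h^4)$. By Lemma \ref{lm:lac},
\[
\tfrac12c\tau h^4\le cTh^\kappa\le\fint_{B_h}|T\gamma+P_k|\le\big(C\varpi\tau+o(1)\big)h^4 .
\]
Letting $k\to\infty$ gives $c\le2C\varpi=2CC_0(C_1\tau)^\vartheta$. This is false for small $\tau$, and the proof is complete.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:pure}(ii)]
Fix distinct $a,a'\in U$ and let $\xi=b(\cdot,a)-b(\cdot,a')$. The space $\R^d$ is a countable union of compact sets $K$, each contained either in $\{\xi=0\}$ or in a coordinate patch where $\xi=\partial_1$. By Lemma \ref{lm:usc} and \eqref{eq:dense}, it suffices to prove the following for each $K$: if $f$ is smooth and all functionals $\mathsf N$ vanish at $f$, then $\mathsf M=\mathsf M_{K,\{a\},\{a'\}}$ takes arbitrarily small values arbitrarily close to $f$. Let $\chi\in C_c^\infty(\R^d\times\R^\ell)$ equal one near $K\times\{a\}$ and vanish on $\R^d\times(U\setminus\{a\})$.

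Suppose that $K\subset\{\xi=0\}$, and consider $f+\eps\chi$. A tie between $a$ and $a'$ at $x\in K$ means that $r(0,x,a')-r(0,x,a)=\eps$, where $r$ is computed with $f$. This defines a null set for all but countably many $\eps$.

In the other case, take $\chi$ supported over the coordinate patch, choose $\max(s,3)<\kappa<4$, and put $f_\eps=f+\eps\chi\Lambda_\kappa(x_d)$ with $\eps\neq0$. For $\pi\in\Ec(f_\eps)$, the set where $U^\pi(x)\subset\{a,a'\}$ is open. Proposition \ref{prop:rigid} applies to its intersection with the interior of $\{\chi(\cdot,a)=1\}$. Hence, at a.e.\ $x\in K$ where $\pi(x)$ charges both $a$ and $a'$, the set $U^\pi(x)$ contains these two actions and a third one. Consequently,
\[
\mathsf M(f_\eps)\le\sum_{a''\in U\setminus\{a,a'\}}\mathsf N_{K,\{a\},\{a'\},\{a''\}}(f_\eps).
\]
The right side tends to zero as $\eps\to0$, by Lemma \ref{lm:usc}.
\end{proof}

\section{Persistent Randomization at the Threshold}\label{sec:sharp}
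It remains to show that the exponents \eqref{eq:sd} are optimal. Let $U=\{-1,1\}$ or $U=[-1,1]$. For a parameter $\eps\in(0,1/2]$, take
\[
b(x,a)=\eps ae_1,\qquad \sigma=\sqrt2\,I_d,\qquad \delta(t)=\tfrac12\big(e^{-t}+e^{-3t}\big).
\]
Define the following bounded functions of $x_1$:
\[
\mu=\frac1{\cosh(\eps x_1)},\quad \psi=-\frac1\eps\int_0^{x_1}\mu,\quad \bar J=(2-\Delta)\psi,\quad \bar g=-\partial_1\bar J,\quad \bar F=(1-\Delta)(3-\Delta)\psi .
\]
Finally, set $r_0(t,x,a)=\delta(t)\big(\bar F(x)+\eps a\bar g(x)+a^2-1\big)$. Assumptions \ref{as:b} and \ref{as:r} hold.

\begin{Theorem}\label{thm:sharp}
For every $d\ge1$ there are $\eps,\eta>0$ such that the following holds in this model. If $f\in\Fc^{s_d}$ and $\|f\|_{s_d}<\eta$, then every $\pi\in\Ec(f)$ satisfies
\[
\pi(x,\{1\})\ge\tfrac14\quad\text{and}\quad\pi(x,\{-1\})\ge\tfrac14\qquad\text{for a.e. $x$ with }x_1<0 .
\]
Thus, for every $s\in[s_d,\infty]$, there is a nonempty open subset of $\Fc^s$ on which no equilibrium is pure.
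\end{Theorem}

\begin{Remark}
The theorem shows that the bound $3$ in Theorem \ref{thm:pure}(i) is optimal for $d=1$, that the bound $4$ in Theorem \ref{thm:pure}(ii) is optimal for every $d\ge2$, and that ``two'' in Theorem \ref{thm:two} is optimal for $s\ge s_d$. It concerns one model, and its proof uses the decay of the perturbations. We do not know whether purity is generic when $U$ is infinite, $d\ge2$ and $3\le s<4$. In that case the direction $\xi$ used in Proposition \ref{prop:rigid} depends on the equilibrium.
\end{Remark}

\subsection{Proof of Theorem \ref{thm:sharp}}
\begin{proof}
Constants without a subscript depend only on $d$. We fix $\eps$ at the end of the proof, and $\eta$ is chosen small in terms of $\eps$.

{\bf Step 1.} We reduce the problem to two equations. Let $\pi\in\Ec(f)$ and $J=J^\pi$. For small $\eta$ the Hamiltonian is strictly convex in $a$, so $\pi(x)$ is carried by $\{-1,1\}$ for a.e.\ $x$. Let $\alpha(x)$ be its mean. Write $f(x,\pm1)=f_0(x)\pm\eps f_1(x)$, and put
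\[
F=\bar F+f_0,\qquad g=\bar g+f_1,\qquad w=\partial_1J+g,\qquad L=\Delta+\eps\alpha\partial_1 .
\]
The equilibrium condition reads $\alpha w=|w|$. We have $J=\frac12(R_1+R_3)(F+\eps\alpha g)$, with the resolvents from the proof of Lemma \ref{lm:basic}. Setting $Y=R_3(F+\eps\alpha g)$, we get
\[
(L-1)J+F+\eps\alpha g=Y,\qquad (L-3)Y+F+\eps\alpha g=0 .
\]
Define
\[
\tilde J=\bar J-\int_{-\infty}^{x_1}f_1(y,x')\,dy,\qquad \tilde Y=(\Delta-1)\tilde J+F,\qquad v=J-\tilde J,\qquad z=Y-\tilde Y .
\]
The function $\tilde J-\bar J$ and its derivatives of order at most four are bounded by $C_\eps\eta\min(1,e^{x_1})$. This is where $s_d$ enters: the bound requires three derivatives of $f_1$ if $d=1$, and four if $d\ge2$. For $f=0$ we have $\tilde Y=(1-\Delta)\psi$, so that $F+(\Delta-3)\tilde Y=0$ and $\eps(g+\partial_1\tilde Y)=\mu$. In general, therefore,
\begin{equation}\label{eq:ex}
w=\partial_1v,\qquad z=(L-1)v=(\Delta-1)v+\eps|w|,\qquad (L-3)z=R-\mu\alpha,
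\end{equation}
where $|R|\le C_\eps\eta\min(1,e^{x_1})$.

Let $\nu=e^{\eps x_1}$, and take $\eta$ so small that $|R|\le\frac14\min(1,\nu)$. Then $|R-\mu\alpha|\le3\nu$ everywhere, and
\begin{equation}\label{eq:R}
|R|\le\mu/2\quad\text{and}\quad\nu\le C\mu\qquad\text{on }\{x_1\le1/\eps\}.
\end{equation}
Since $L\nu\le\nu/2$, we have $\E_x\nu(X_t)\le e^{t/2}\nu(x)$. The bounded functions $z=R_3(\mu\alpha-R)$ and $v=-R_1z$ are thus at most $C\nu$ in absolute value. By interior estimates,
\begin{equation}\label{eq:apriori}
\|v\|_{C^{3/2}(B_1(x))}+\|z\|_{C^{3/2}(B_1(x))}\le C\nu(x).
\end{equation}
The norms of $z$ in $W^{2,q}(B_1(x))$ and of $v$ in $W^{3,q}(B_1(x))$ are also $O(\nu(x))$, which justifies the integrations by parts below. Put $G=|v|+|Dv|+|z|+|Dz|$.

{\bf Step 2.} We derive an energy inequality. For $y\in\R^{d-1}$, let $\zeta_y(x')=\exp(-\kappa_0\sqrt{1+|x'-y|^2})$, where $0<\kappa_0\le1$; if $d=1$, let $\zeta_y=1$. Let $\chi(x_1)$ be smooth and nonincreasing, equal to one near $-\infty$ and to zero on $[1/\eps,\infty)$. Put $\zeta=\chi\zeta_y$. From $(\Delta-1)w=\partial_1(z-\eps|w|)$ and \eqref{eq:ex} we obtain
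\begin{align*}
-\int\zeta w(\Delta-1)z&=\frac12\int z^2\partial_1\zeta+\int w\,(2D\zeta\cdot Dz+z\Delta\zeta)-\eps\int|w|\,\partial_1(\zeta z),\\
2\int\zeta wz&=\int(|Dv|^2+v^2)\partial_1\zeta-2\int w\,D\zeta\cdot Dv+2\eps\int\zeta w|w| .
\end{align*}
Add these identities and subtract $\eps\int\zeta|w|\partial_1z$ from both sides. The left side becomes $-\int\zeta w(L-3)z$, which is at least $\frac12\int\zeta\mu|w|$ by \eqref{eq:ex} and \eqref{eq:R}. Since $\partial_1\zeta\le0$, we get
\[
\int\zeta\mu|w|+\int|\chi'|\zeta_y(v^2+z^2)\le C\int\big((\eps+\kappa_0)\chi+|\chi'|+|\chi''|\big)\zeta_yG|w| .
\]
On the support of $\chi$ we have $G\le C\mu$. Fix $\kappa_0$ small, depending only on $d$, and require $\eps\le\kappa_0$. The first term on the right is then absorbed, and
\begin{equation}\label{eq:energy}
\int\chi\zeta_y\mu|w|+\int|\chi'|\zeta_y(v^2+z^2)\le C\int\big(|\chi'|+|\chi''|\big)\zeta_yG|w| .
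\end{equation}

For $t\le1/\eps$ define the nondecreasing function
\[
\mathsf E(t)=\sup_y\int_{\{x_1<t\}}\zeta_y\mu|w| .
\]
By \eqref{eq:apriori}, $\mathsf E(1/\eps)\le C/\eps$. Let $\chi$ fall from one to zero on $[t,t+l]$, where $l\ge1$ and $t+l\le1/\eps$. Then \eqref{eq:energy} gives $\mathsf E(t)\le Cl^{-1}\mathsf E(t+l)$. Iterating with a fixed large $l$, we find
\begin{equation}\label{eq:small}
\mathsf E(1)\le C\eps^{-1}2^{-c/\eps}.
\end{equation}
We take $\eps$ so small that the right side is at most one.

{\bf Step 3.} We show that $\mathsf E(0)=0$. Let $0\le t<t+3h\le1$ and $\mathsf e=\mathsf E(t+3h)$. We may assume $\mathsf e>0$. On $\{0\le x_1\le1\}$ we have $\mu\ge1/2$ and $G\le C$. First use \eqref{eq:energy} with $\chi$ falling on $[t,t+3h]$, such that $|\chi'|\ge c/h$ on $[t+h/2,t+5h/2]$ and $|\chi'|+|\chi''|\le Ch^{-2}$. Taking $y=x'$ gives
\[
\int_{B_{h/2}(x)}(v^2+z^2)\le Ch^{-1}\mathsf e\qquad\text{whenever }t+h\le x_1\le t+2h .
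\]
For such $x$ and any $\rho\le h/2$, interpolation with \eqref{eq:apriori} on $B_\rho(x)$ yields
\[
G(x)\le C\big(\rho^{1/2}+\rho^{-1-d/2}h^{-1/2}\mathsf e^{1/2}\big).
\]
The choice $\rho=\frac h2\mathsf e^{1/(d+3)}$ gives $G(x)\le Ch^{-(d+3)/2}\mathsf e^\vartheta$, where $\vartheta=1/(2d+6)$. Now use \eqref{eq:energy} again, with $\chi$ falling on $[t+h,t+2h]$. The result is
\[
\mathsf E(t)\le Ch^{-(d+7)/2}\,\mathsf E(t+3h)^{1+\vartheta}.
\]
Hence the numbers $\mathsf e_j=\mathsf E(2^{-j})$ satisfy $\mathsf e_{j+1}\le M^{j+1}\mathsf e_j^{1+\vartheta}$, for some $M>1$ depending only on $d$. If $\mathsf e_0\le M^{-1/\vartheta-1/\vartheta^2}$, induction gives $\mathsf e_j\le M^{-j/\vartheta}\mathsf e_0$, which tends to zero. By \eqref{eq:small}, we can fix $\eps$ so that this condition holds. Then $\mathsf E(0)=0$.

Thus $\partial_1v=w=0$ on $\{x_1<0\}$. Since $|v|\le C\nu$ and $\nu\to0$ as $x_1\to-\infty$, we have $v=0$ there. By \eqref{eq:ex}, $z=0$ and $\mu\alpha=R$ a.e.\ on this half-space. So $|\alpha|\le1/2$ by \eqref{eq:R}, and both actions have probability at least $1/4$.
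\end{proof}

\end{document}
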